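# The parameter sets on which polynomial variational problems have the turnpike property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider autonomous variational problems in $R^n$ with coercive integrands $|u|^2+\langle b(\lambda,x),u\rangle+V(\lambda,x)$, where $b,V$ are polynomials and the parameter $\lambda$ ranges over a cube. For $n\ge17$ we determine all sets which occur as the set of parameters for which the turnpike property holds. They are exactly the $G_\delta$ sets and, for rational coefficients, exactly the effective $G_\delta$ sets. If the quadratic part of the integrand is $|u|^2+|x|^2$ and the turnpike is required to be the origin, they are exactly the open (respectively, effectively open) sets. It follows that the turnpike property is $\Pi^0_2$-complete on the rational parameters of one fixed family. It also follows that polynomial integrands of fixed dimension and degree admit no universal rate of approach to the turnpike.

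**Keywords:** good function, integrand, monodromy, turnpike property, undecidability.

## 1. Introduction

Turnpike theory seeks conditions on an integrand $f$ under which the solutions of
$$I^f(0,T,v)=\int_0^T f(v(t),v'(t))\,dt\to\min,\qquad v(0)=x,\quad v(T)=y, \tag{P}$$
stay close to one set, independent of $x$, $y$ and $T$, except near the ends of the interval. Strict convexity is one such condition. Strict dissipativity is another (Grüne and Müller, 2016; Faulwasser, Korda, Jones and Bonvin, 2017). Hyperbolicity of a steady state gives a local result (Trélat and Zuazua, 2015), and the passage from local to global results is discussed in Trélat and Zuazua (2025).

For nonconvex integrands, Zaslavski (1996) showed that a weak turnpike property is generic. Zaslavski (2008) proved that the turnpike properties of exact and of approximate solutions are equivalent, and that at each fixed accuracy they survive small perturbations of the integrand.

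One may expect much more for integrands given by formulas. For $f=|u|^2+V(\lambda,x)$ with a coercive polynomial $V$, the turnpike property means that $V(\lambda,\cdot)$ has a unique minimum point. This is a semialgebraic condition on $\lambda$. We show that once a term linear in $u$ is allowed, and $n\ge 17$, the parameter set can be any $G_\delta$ set. No other sets occur, even for arbitrary continuous families.

Let $a>0$ and let $\psi:[0,\infty)\to[0,\infty)$ increase to infinity. Following Zaslavski (2008), let $\mathcal A$ consist of the continuous $f:R^n\times R^n\to R$ such that:

A(i) $f$ is convex in $u$;

A(ii) $f(x,u)\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a$;

A(iii) given $M,\epsilon>0$, there are $\Gamma,\delta>0$ such that $|f(x_1,u_1)-f(x_2,u_2)|\le\epsilon\max_i f(x_i,u_i)$ whenever $|x_i|\le M$, $|u_i|\ge\Gamma$ and $|x_1-x_2|,|u_1-u_2|\le\delta$.

The space $\mathcal A$ is metrizable. Convergence $f_i\to f$ means locally uniform convergence, together with $(|f_i|+1)/(|f|+1)\to1$ uniformly on each set $\{|x|\le M\}\times R^n$.

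All curves are locally absolutely continuous. Let $U^f(T,x,y)$ be the value of (P). A curve $v$ on an interval $J$ is *minimal* if $I^f(s,t,v)=U^f(t-s,v(s),v(t))$ for all $s<t$ in $J$. We write $d$ for the distance from a point to a set and dist for the Hausdorff distance. For a nonempty compact set $D$, consider the inequality
$$\operatorname{dist}(D,v([\tau,\tau+l]))\le\epsilon. \tag{1}$$
Zaslavski (2008) compares four properties.

- **(TP)** with turnpike $D$. For all $K,\epsilon>0$ there are $l_0>l>0$ and $\delta>0$ such that (1) holds for every minimal $v:[0,T]\to R^n$ with $T\ge2l_0$ and $|v(0)|,|v(T)|\le K$, and every $\tau\in[l_0,T-l_0]$. It also holds for $\tau\in[0,T-l_0]$ if $d(v(0),D)\le\delta$, and for $\tau\in[l_0,T-l]$ if $d(v(T),D)\le\delta$.
- **(STP)**. The same is true of the curves whose cost is within $\delta$ of the optimal one.
- **(WTP)**. For such approximate solutions, (1) is required only for $\tau$ outside a set whose measure is bounded in terms of $K$ and $\epsilon$.
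- **(ATP)**. All good functions have the same set $\Omega(v)$ of limit points as $t\to\infty$.

Here $v:[0,\infty)\to R^n$ is *good* if $I^f(0,T,v)-T\mu(f)$ is bounded, where $\mu(f)=\inf_w\liminf_{T\to\infty}T^{-1}I^f(0,T,w)$.

Put $Q=[0,1]^k$. A *polynomial family* is a real polynomial in $(\lambda,x,u)$ of the form
$$f_\lambda(x,u)=|u|^2+\langle b(\lambda,x),u\rangle+V(\lambda,x) \tag{2}$$
such that
$$f_\lambda(x,u)/(1+|u|)\to\infty\quad\text{as }|x|+|u|\to\infty,\ \text{uniformly in }\lambda\in Q. \tag{3}$$
Condition (3) says that A(ii) holds with some $\psi$ and $a$ independent of $\lambda$. Then $\lambda\mapsto f_\lambda$ is a continuous map from $Q$ to $\mathcal A$. The family is *rational* if its coefficients are rational. It is *nondegenerate* if $f_\lambda-|u|^2-|x|^2$ contains only terms of degree at least three in $(x,u)$. Set
$$E(f)=\{\lambda\in Q: f_\lambda\text{ has (TP)}\},$$
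$$E_0(f)=\{\lambda\in Q: f_\lambda\text{ has (TP) with turnpike }\{0\}\}.$$

A subset of $R^k$ is *effectively open* if it is the union of open boxes with rational vertices listed by an algorithm. Its complement is *effectively closed*. An *effective $G_\delta$ set* is an intersection $\bigcap_jU_j$ of such open sets, where one algorithm lists the boxes of $U_j$ when given $j$. For subsets of $Q$, the terms open, $G_\delta$ and their effective versions are understood relative to $Q$.

We begin with the restrictions.

**THEOREM 1** *(i) The integrands with (TP) form a $G_\delta$ subset of $\mathcal A$. Hence $E(f)$ is a $G_\delta$ set for every polynomial family. It is an effective $G_\delta$ set if the family is rational.*

*(ii) For a nondegenerate polynomial family, $E_0(f)$ is open. It is effectively open if the family is also rational. For $\lambda\in E_0(f)$ and $K>0$ there is $C$ such that*
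$$|v(t)|\le C\big(e^{-t/12}+e^{-(T-t)/12}\big),\qquad t\in[0,T], \tag{4}$$
*for every minimal $v:[0,T]\to R^n$ with $T\ge1$ and $|v(0)|,|v(T)|\le K$.*

Our main result is the converse.

**THEOREM 2** *Let $k\ge1$, $n\ge17$, and let $E\subset Q$ be a $G_\delta$ set. There is a polynomial family, of degree bounded in terms of $k$ and $n$ only, such that:*

*(a) if $\lambda\in E$, then $f_\lambda$ has (STP) with turnpike $\{0\}$;*

*(b) if $\lambda\in Q\setminus E$, then $f_\lambda$ has none of the properties (TP), (STP), (WTP), (ATP), with any turnpike.*

*The family can be chosen rational if $E$ is an effective $G_\delta$ set, nondegenerate if $E$ is open, and both rational and nondegenerate if $E$ is effectively open.*

**COROLLARY 1** *Let $n\ge17$. The sets $E(f)$ of polynomial families are exactly the $G_\delta$ subsets of $Q$, and the sets $E_0(f)$ of nondegenerate families are exactly the open subsets. For rational families one obtains exactly the effective $G_\delta$ sets and the effectively open sets, respectively.*

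For example, there is a rational one-parameter family which has (TP) precisely when $\lambda$ is a Liouville number. In this family (TP) is generic in the sense of Baire category and fails almost everywhere.

Number the Turing machines effectively by $e=1,2,\dots$

**THEOREM 3** *There are rational polynomial families $f$ and $g$ with $k=1$, $n=17$ and $g$ nondegenerate, with the following properties.*

*(i) $f_{2^{-e}}$ has (TP) if and only if machine $e$ halts on every input. The set of rational points of $E(f)$ is $\Pi^0_2$-complete.*

*(ii) $E(g)=E_0(g)$, and $2^{-e}\in E(g)$ if and only if machine $e$ halts on the empty input. For these $e$, the least constant $C$ in (4) with $K=2$ is not bounded by any total computable function of $e$.*

By (i), neither the rational parameters with (TP) nor those without it can be listed by an algorithm. So no sound system of finite, mechanically checkable certificates covers all cases of (TP), or all cases of its failure. This applies, for instance, to storage functions certified by sums of squares.

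**THEOREM 4** *Let $\varphi:[0,\infty)\to(0,\infty)$ decrease to zero. There is a polynomial integrand of the form (2), satisfying (3), with $n=17$ and degree bounded independently of $\varphi$, which has (TP) with turnpike $\{0\}$ but for which no constant $C$ gives*
$$|v(t)|\le C(\varphi(t)+\varphi(T-t)),\qquad t\in[0,T], \tag{5}$$
*for all $T\ge1$ and all minimal $v:[0,T]\to R^n$ with $|v(0)|,|v(T)|\le2$. If $\varphi$ is computable, the coefficients can be chosen rational.*

The closest earlier results concern differential equations. Arnold (1970) showed that Lyapunov stability has no algebraic criterion. Korda (2026) proved that it is undecidable for polynomial vector fields, and announced the same for global asymptotic and exponential stability. Shevchenko, Liu and Liu (2026) proved that global asymptotic stability of homogeneous polynomial fields is undecidable. That property is open in the coefficients, and Theorem 3(ii) is the part of our work nearest to theirs. We do not use these results. To our knowledge, the exact description of the parameter sets and the $\Pi^0_2$-completeness are new. Our construction also yields a polynomial family of vector fields which is globally asymptotically stable exactly on a prescribed $G_\delta$ set.

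Several devices in the proof are known. The recursive restarts in Section 4 follow the idea of Hooper (1966), and the undoing of computations follows Bennett (1973) and Kari and Ollinger (2008). Affine encodings of tapes appear in Moore (1990), and Blondel et al. (2001) combined them with Hooper's theorem. The integrand $|u-X(x)|^2$ is due to Mañé (1992).

The main difficulty is that a computation confined to a compact set must be exact at every scale, whereas polynomial approximation introduces errors. We overcome it by performing the arithmetic through the monodromy of a linear differential equation. Monodromy depends only on the homotopy class of a loop, so approximating the loop causes no error. We have not tried to minimize the dimension, and we make no realization claim for $n\le16$.

## 2. Auxiliary results

**PROPOSITION 1** (Zaslavski, 2008, Section 1 and Propositions 1, 3, 5). *Let $f\in\mathcal A$.*

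*(a) Good functions exist, and each of them is bounded.*

*(b) $U^f$ is continuous on $(0,\infty)\times R^n\times R^n$.*

*(c) For each $K$ there are $S$ and a neighborhood of $f$ such that, for every integrand in this neighborhood, all minimal curves on intervals of length at least $1$ with endpoints of norm at most $K$ are bounded by $S$.*

**PROPOSITION 2** (Zaslavski, 2008, Theorems 3 and 5). *For $f\in\mathcal A$, (TP) with turnpike $D$ is equivalent to (STP) with turnpike $D$. Each of (TP) and (WTP) implies (ATP).*

**PROPOSITION 3** *Problem (P) has a solution for each $f\in\mathcal A$. Let $f_i\to f$ in $\mathcal A$, and let $v_i$ be uniformly bounded $f_i$-minimal curves whose domains eventually contain each compact subinterval of $J$. Then a subsequence converges locally uniformly on $J$ to an $f$-minimal curve.*

*Proof.* By Zaslavski (2008, Proposition 10), the sublevel sets of $I^f(s,t,\cdot)$ are compact for uniform convergence. This gives existence. By Propositions 7 and 8 of the same paper, on each compact interval $U^{f_i}-U^f\to0$ uniformly for bounded endpoints, and $I^{f_i}-I^f\to0$ uniformly on curves of bounded $f_i$-cost. Thus
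$$I^f(s,t,v_i)-U^f(t-s,v_i(s),v_i(t))\to0.$$
Compactness of the sublevel sets, Proposition 1(b) and a diagonal argument complete the proof. ∎

The next criterion develops the compactness argument in Proposition 11 of Zaslavski (2008).

**PROPOSITION 4** *Every $f\in\mathcal A$ has a bounded minimal curve on $R$. It has (TP) if and only if the following holds.*

*(C) Let $w$ be a bounded minimal curve on $R$. Let $v$ be a bounded minimal curve on $J$, where $J$ is $R$, $[0,\infty)$ or $(-\infty,0]$, and suppose that $v(0)=w(0)$ if $J\ne R$. Then $v(J)\subset\overline{w(R)}$.*

*In this case the turnpike is $\overline{w(R)}$ for every such $w$.*

*Proof.* Apply Propositions 1(c) and 3 to minimal curves on $[-i,i]$ with zero endpoints. This proves the first assertion.

Suppose that $f$ has (TP) with turnpike $D$. Applying (1) to long pieces of $w$ gives $\overline{w(R)}=D$. Applying it to long pieces of $v$, with the endpoint clauses when $J\neq R$, gives $v(J)\subset D$.

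Conversely, assume (C). All bounded minimal curves on $R$ have the same closed range $D$. Taking limits of translates, we see that every point of $D$ equals $w(0)$ for one of them. Fix $K,\epsilon>0$ and consider minimal curves $v:[0,T]\to R^n$ with $T\ge1$ and endpoints of norm at most $K$. They are uniformly bounded.

There is $m\ge1$ such that, for all these curves and all $t\in[m,T-m]$,
$$d(v(t),D)\le\epsilon,\qquad \max_{y\in D}d\big(y,v([t-m,t+m])\big)\le\epsilon. \tag{6}$$
Otherwise, centering counterexamples at $t$ and letting $m\to\infty$, we would obtain a bounded minimal curve on $R$ whose closed range is not $D$.

Next, there are $\delta,m'>0$ such that $T\ge m'$ and $d(v(0),D)\le\delta$ imply $d(v(t),D)\le\epsilon$ on $[0,m]$. Otherwise a limit would be a bounded minimal curve on $[0,\infty)$ which starts in $D$ and leaves $D$, contrary to (C). We may choose $\delta,m'$ so that the same holds at the right endpoint.

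Put $l=2m$ and $l_0=\max\{3m,m'\}$. Each window $[\tau,\tau+l]$ occurring in (TP) has its midpoint in $[m,T-m]$, and $d(v(t),D)\le\epsilon$ throughout it. Together with (6), this gives (1). ∎

**PROPOSITION 5** *Let $f\in\mathcal A$ and $f(0,0)=0$. Then $f$ has (TP) with turnpike $\{0\}$ if and only if every bounded minimal curve on $R$ is zero.*

*Proof.* Necessity follows from Proposition 4. Assume the stated condition. Then the zero curve is minimal, so $U^f(T,0,0)=0$.

Let $v$ be bounded and minimal on $[0,\infty)$, with $v(0)=0$. Proposition 3, applied to translates of $v$, shows that $v(T)\to0$. Extend $v$ by zero to $R$. For $T\ge1$,
$$I^f(-T,T,v)\le U^f(1,0,v(T)),\qquad 0\le U^f(2T,0,v(T))+U^f(1,v(T),0).$$
Hence the excess of the cost of $v$ over the optimal cost on $[-T,T]$ tends to zero. The excess on a subinterval is no larger. So $v$ is minimal on $R$, and $v=0$. The other half-line is treated in the same way, and (C) follows. ∎

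We also use the following standard facts, which hold uniformly in the data (for background see Weihrauch, 2000). The flow of a computable vector field with a known global Lipschitz constant is computable. So are integrals and maxima of computable functions over rational boxes and balls. A computable sequence of non-strict inequalities between computable functions defines an effectively closed set. A coordinate projection of an effectively closed subset of a compact rational box is effectively closed.

## 3. Proof of Theorem 1

(i) Take positive integers $K,j$, one of the three intervals $J$ in (C), and a rational $t_0\in J$. Consider the integrands which have minimal curves $w$ on $R$ and $v$ on $J$, both bounded by $K$, with
$$v(0)=w(0)\ \text{ if }J\ne R,\qquad |v(t_0)-w(s)|\ge1/j\ \text{ for all rational }s. \tag{7}$$
By Proposition 3 they form a closed subset of $\mathcal A$. By Proposition 4, the union of these countably many sets consists exactly of the integrands without (TP).

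Now let $f_\lambda$ be a polynomial family. Curves of finite cost belong to $W^{1,2}$, and the functional is continuously differentiable on that space. Hence minimal curves are smooth solutions of
$$2v''=\nabla_xV(\lambda,v)+\big(D_xb(\lambda,v)^{T}-D_xb(\lambda,v)\big)v'. \tag{8}$$
The energy $|v'|^2-V(\lambda,v)$ is constant along them, so a bounded minimal curve has bounded velocity. We may therefore replace the bound by $K$ above with the requirement that $(v,v')$ and $(w,w')$ stay in $[-K,K]^{2n}$. The union of the corresponding parameter sets is still $Q\setminus E(f)$.

Suppose that the family is rational. Write (8) as a first order system, and compose its right-hand side with the nearest point projection onto this cube. The resulting flow is computable, and it has the same trajectories inside the cube as (8). By density, a trajectory $v$ is minimal if and only if
$$I^{f_\lambda}(s,t,v)\le I^{f_\lambda}(s,t,v+q) \tag{9}$$
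for all rational $s<t$ in its domain and all vector polynomials $q$ with rational coefficients which vanish at $s$ and $t$.

Conditions (7), (9) and confinement to the cube at rational times define an effectively closed set of points $(\lambda,v(0),v'(0),w(0),w'(0))$ in a compact box. Its projection to $Q$ is effectively closed, uniformly in $K,j,J,t_0$. This proves (i).

(ii) Choose a rational $r\in(0,1]$ such that
$$\tfrac12(|x|^2+|u|^2)\le f_\lambda(x,u)\le2(|x|^2+|u|^2)\quad\text{for }|x|\le r,\ u\in R^n,\ \lambda\in Q.$$
Let $v$ be minimal with $|v|\le r$ on $[t-S,t+S]$, where $S\ge1$. Put $W(s)=\int_{t-s}^{t+s}(|v|^2+|v'|^2)$. For $1\le s\le S$, compare $v$ on $[t-s,t+s]$ with the curve which moves linearly to $0$ in unit time, rests there, and moves linearly to $v(t+s)$ in unit time. We obtain
$$W(s)\le6\big(|v(t-s)|^2+|v(t+s)|^2\big)\le6W'(s).$$
In particular $W(S)\le12$, and
$$|v(t)|^2\le2W(1)\le24e^{-(S-1)/6}. \tag{10}$$
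For $\lambda\in E_0(f)$, apply (TP) with $\epsilon=r$. Use (10) when $S=\min\{t,T-t\}-l_0\ge1$, and Proposition 1(c) otherwise. This gives (4).

By (3) there is $R_0$ with $f_\lambda\ge1$ for $|x|\ge R_0$. Let $w$ be a bounded minimal curve on $R$. The same comparison bounds its cost from above on all intervals of length at least $2$. So $w$ enters the ball of radius $R_0$ at arbitrarily large positive and negative times.

Proposition 1(c) and compactness of $Q$ now give a bound for $|w|$ independent of $w$ and $\lambda$. Minimality on $[0,1]$ then gives such a bound for $\int_0^1|w'|^2$, and conservation of energy gives one for $|w'|$. Thus $(w,w')$ stays in a fixed rational cube.

By (10), a nonzero $w$ must leave the ball of radius $r$. By Proposition 5, $\lambda\notin E_0(f)$ if and only if there is a minimal $w$ on $R$ with $(w,w')$ in this cube and $|w(0)|\ge r$. As in (i), these $\lambda$ form the projection of a compact set, which is effectively closed for a rational family. Theorem 1 is proved.

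## 4. A discrete auxiliary result for Theorem 2

Put $\beta=e^{2\pi}$, so that $535<\beta<536$. Let $p\in R^k$ be a parameter. An *affine machine* is a finite directed graph, with multiple edges allowed, acting on six complex registers. Each edge specifies one register and applies to it a fixed, possibly empty, composition of the maps
$$\eta\mapsto\beta\eta,\qquad\eta\mapsto\eta+1,\qquad\eta\mapsto\eta+p_\nu\quad(1\le\nu\le k) \tag{11}$$
and their inverses.

A *run* is a path together with the successive register values. Both the initial vertex and the initial values are arbitrary. A run is *$c$-bounded* if all its values have modulus at most $c$.

**PROPOSITION 6** *Let $F\subset[0,1]^k$ be effectively closed. There is an affine machine which has an infinite $2$-bounded run for each $p\in F$, and has no infinite $3$-bounded run for any $p\in R^k\setminus F$.*

*Proof. Step 1: stacks.* For an alphabet $\{1,\dots,L\}$ choose an integer $h$ with $\beta^h\ge10L+3$, and put $\pi_c(\eta)=\beta^{-h}(\eta+10c)$ for each letter $c$. These maps send the disc $\Delta=\{|\eta|\le3\}$ onto pairwise disjoint subsets of the closed unit disc.

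Encode an infinite word $c_1c_2\dots$ by $\lim_j\pi_{c_1}\circ\dots\circ\pi_{c_j}(0)$. Then $\pi_c$ performs "push $c$", and $\pi_c^{-1}$ performs "pop $c$". The latter instruction is permitted only when the top letter is $c$.

Conversely, assign an infinite word $\mathbf w(\eta)$ to every $\eta\in\Delta$ by the rule $\mathbf w(\pi_c\eta)=c\,\mathbf w(\eta)$, with $\mathbf w(\eta)=111\dots$ outside $\bigcup_c\pi_c\Delta$. Any sequence of maps $\pi_c^{\pm1}$ which keeps a register in $\Delta$ then becomes a permitted sequence of pushes and pops.

It therefore suffices to construct a nondeterministic program with finite control, five stacks holding infinite words, and one complex register $\eta$. Boundedness now refers to $\eta$ only. The top of a stack is inspected by a pop followed by a push.

*Step 2: a test with a prescribed initial vertex.* Let $B_1,B_2,\dots$ be a computable sequence of rational open boxes with union $R^k\setminus F$. We define a program $\mathcal T$ which uses $\eta$ and two stacks. It first pushes a bottom marker on each stack. It then uses the parts above the markers as the tape of a Turing machine, so the earlier contents are irrelevant.

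The program works in rounds $j=1,2,\dots$ In round $j$ it does the following for each $\nu=1,\dots,k$. It divides $\eta$ by $\beta$ a total of $j$ times, and adds $p_\nu$. Then, for $i=1,\dots,j$, it chooses an integer $c_i$ with $|c_i|\le1100$, records it, and replaces $\eta$ by $\beta\eta-c_i$.

If the values of $\eta$ before and after these operations lie in $\Delta$, then
$$\Big|p_\nu-\sum_{i=1}^jc_i\beta^{-i}\Big|\le6\beta^{-j}\le2^{-j-1}.$$
The program computes a rational number $r_\nu$ within $2^{-j-1}$ of this sum. At the end of the round it stops if the cube $\prod_\nu[r_\nu-2^{-j},r_\nu+2^{-j}]$ lies in one of $B_1,\dots,B_j$. In a $3$-bounded run this cube contains $p$. Hence:

(T1) If $p\in F$, then $\mathcal T$ has an infinite $2$-bounded run from its initial vertex, for any stack contents and any real $\eta\in[-2,2]$. Indeed, take $c_i$ to be the integer part of the current $\beta\eta$.

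(T2) If $p\notin F$, there is $N$ such that $\mathcal T$ has no $3$-bounded run of length $N$ from its initial vertex, for any stack contents and any complex $\eta$. Indeed, every such run stops by a round depending only on $p$, and there are finitely many choices of digits up to that round.

*Step 3: removing the initial condition.* Add stacks $A_0,A_1$ with alphabet $\{1,\#\}$, and a control stack. For $i\in\{0,1\}$ and $i'=1-i$, define a recursive procedure $\mathcal R_i$ with a local variable $s$, which is a vertex of $\mathcal T$.

1. Push $\#$ on $A_{i'}$. Let $s$ be the initial vertex of $\mathcal T$.
2. While the top of $A_i$ is $1$: pop it; call $\mathcal R_{i'}$; push $1$ on $A_{i'}$; choose and execute an edge of $\mathcal T$ leaving $s$; push its name on the control stack; let $s$ be its endpoint.
3. While the top of $A_{i'}$ is $1$: pop it; call $\mathcal R_{i'}$; push $1$ on $A_i$; pop the name of an edge from the control stack and execute the inverse of its instruction.
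4. Pop $\#$ from $A_{i'}$ and return.

A call pushes on the control stack a label which records the caller, its loop and its value of $s$. A return from $\mathcal R_i$ pops a label belonging to $\mathcal R_{i'}$ and resumes there. If an instruction cannot be executed, the run ends. This program has finite control and five stacks.

The *size* of a call of $\mathcal R_i$ is the number, possibly infinite, of consecutive letters $1$ on top of $A_i$ when the call is made. A call of finite size $m$ makes calls of sizes $0,\dots,m-1$ in its first loop, and of sizes $m-1,\dots,0$ in its second. The second loop undoes the edges executed in the first. By induction on the size, in an infinite run:

(R1) Every call of finite size returns and restores all stacks and $\eta$.

(R2) Every call of size at least $m$ executes a run of $\mathcal T$ of length $m$ from the initial vertex, interrupted only by calls which restore the stacks and $\eta$.

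Let $p\in F$. Start $\mathcal R_0$ with $A_0=111\dots$ and $\eta=0$, and use the choices from (T1) in every call. This gives an infinite $2$-bounded run.

Let $p\notin F$, and suppose that there is an infinite $3$-bounded run. By (T2) and (R2), every call made during it has size less than $N$. By (R1), all these calls return with no net effect.

The run starts somewhere inside a procedure. The sizes of its calls increase by one at each pass of the first loop and decrease by one at each pass of the second. So both loops end, and the procedure returns. The same argument applies to the procedure then resumed, and so on. We obtain an infinite sequence of procedures, each resumed when the preceding one returns.

If the $j$th of them is $\mathcal R_i$, let $m_j$ be the number of letters $1$ on top of $A_i$ when it returns. The next procedure is $\mathcal R_{i'}$, resumed just after a call. If $m_j\ge1$, it makes another call, of size at least $m_j-1$. Hence $m_j\le N$.

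Before returning, this next procedure puts on $A_{i'}$ all these $m_j$ letters, and also the letter which it pushes on resumption. Hence $m_{j+1}\ge m_j+1$ for all $j$. This contradicts $m_j\le N$. Proposition 6 is proved.

## 5. A continuous auxiliary result for Theorem 2

**PROPOSITION 7** *Let $F\subset[0,1]^k$ be effectively closed and let $m\ge15$. There are a polynomial map $Y:R^k\times R^m\to R^m$ with rational coefficients, a compact set $\mathcal K\subset F\times R^m$, and a bounded open set $\mathcal O\supset\mathcal K$ in $R^k\times R^m$, such that for the equation $\xi'=Y(p,\xi)$:*

*(a) if $p\in F$, some solution satisfies $(p,\xi(t))\in\mathcal K$ for all $t\ge0$;*

*(b) if $p\notin F$, no solution satisfies $(p,\xi(t))\in\mathcal O$ for all $t\ge0$.*

*Proof.* We may assume that $m=15$, since constant coordinates can be added.

*Step 1: exact arithmetic.* Choose points $\zeta_\nu=e^{\mathrm i\phi_\nu}$ with rational real and imaginary parts, where $0<\phi_0<\dots<\phi_k<\pi$. Put $\Pi=\{0,\zeta_0,\dots,\zeta_k\}$ and consider
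$$\frac{dy}{dz}=-\frac{\mathrm iy}{z}+P(p,z),\qquad P(p,z)=\frac1{z-\zeta_0}+\sum_{\nu=1}^k\frac{p_\nu}{z-\zeta_\nu}. \tag{12}$$
Its solutions are
$$y(z)=z^{-\mathrm i}\Big(y(1)+\int_1^zt^{\mathrm i}P(p,t)\,dt\Big).$$
They continue analytically along every path in $\mathbb C\setminus\Pi$, and the result depends only on the homotopy class of the path with fixed endpoints.

Consider the loop which follows the chord from $1$ towards $\zeta_\nu$, circles $\zeta_\nu$ positively and returns. By the residue theorem it adds $2\pi\mathrm i\,e^{-\phi_\nu}p_\nu$ to $y(1)$, where $p_0=1$. A fixed positive loop around $0$ acts on $y(1)$ by an affine map with multiplier $\beta$. Its fixed point $y_*(p)$ depends continuously on $p$. In the coordinate
$$\eta=\frac{y(1)-y_*(p)}{2\pi\mathrm i\,e^{-\phi_0}}, \tag{13}$$
these loops act by the maps (11), with $p_\nu$ replaced by $\tilde p_\nu=e^{\phi_0-\phi_\nu}p_\nu$.

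The scaling factors are computable numbers in $(0,1)$. Hence $\{\tilde p:p\in F\}$ is an effectively closed subset of $[0,1]^k$. Take the machine which Proposition 6 gives for this set, and let $\mathcal E$ be its set of edges. For each edge $\omega$ and register $j$, fix a loop $c_{j,\omega}:[0,1]\to\mathbb C\setminus\Pi$, based at $1$, which performs the action of $\omega$ on that register. These loops do not depend on $p$.

*Step 2: a flow which produces all sequences of edges.* There are a polynomial vector field $B$ on $R^3$ with rational coefficients and a compact invariant set $H$ with the following properties:

- some neighborhood of $H$ contains no entire orbit outside $H$;
- $H$ has a closed cross-section $H_0$, met by all its orbits, with continuous positive return time;
- the return map on $H_0$ is conjugate to the shift on $\mathcal E^{\mathbb Z}$.

Indeed, suspend a Smale horseshoe with $|\mathcal E|$ branches in a solid torus in $R^3$. The listed properties persist under $C^1$-small perturbations, by structural stability of the horseshoe (Smale, 1967; Katok and Hasselblatt, 1995, Section 18.2). Polynomial fields with rational coefficients are $C^1$-dense on compact sets.

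Represent points of $H$ by pairs $(\omega,t)\in\mathcal E^{\mathbb Z}\times[0,1]$, where $t$ is the elapsed fraction of the return time. The formula $z_j^\circ(\omega,t)=c_{j,\omega_0}(t)$ defines a continuous map $z_j^\circ:H\to\mathbb C\setminus\Pi$, equal to $1$ on $H_0$. Choose polynomials $z_j:R^3\to\mathbb C$, whose real and imaginary parts have rational coefficients, such that
$$\max_H|z_j-z_j^\circ|<\min_H d(z_j^\circ,\Pi). \tag{14}$$

*Step 3: the vector field.* For $\xi=(q,y_1,\dots,y_6)\in R^3\times\mathbb C^6=R^{15}$, consider
$$q'=B(q),\qquad y_j'=\Big(-\frac{\mathrm iy_j}{z_j(q)}+P(p,z_j(q))\Big)\,Dz_j(q)B(q). \tag{15}$$
Let $Y$ be the right-hand side of (15) multiplied by
$$M(q)=\prod_{j=1}^6\prod_{\zeta\in\Pi}|z_j(q)-\zeta|^2.$$
Then $Y$ is a polynomial with rational coefficients. Since $M>0$ on $H$, the multiplication is only a change of time over $H$. Solutions over $H$ exist for all time, because (15) is affine in $y$.

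Along such a solution, $y_j(t)$ is the continuation of a solution of (12) along $z_j(q(t))$. Continue it further along the segment from $z_j(q(t))$ to $z_j^\circ(q(t))$, and call the result $y_j^\circ(t)$. By (14), these segments avoid $\Pi$. By homotopy invariance, $y_j^\circ(t)$ is exactly the continuation of a solution along $z_j^\circ(q(t))$.

On $\Sigma=R^k\times H_0\times\mathbb C^6$, define $\eta_j$ from $y_j^\circ$ by (13). The change from $y$ to $\eta$ is a homeomorphism of $\Sigma$. In the coordinates $(p,\omega,\eta)$, the first return map shifts $\omega$ and applies the instruction of the edge $\omega_0$ to $\eta$, with parameter $\tilde p$.

*Step 4: the sets $\mathcal K$ and $\mathcal O$.* Let $\Sigma'$ consist of the points of $\Sigma$ such that $p\in F$, the edges $\omega_0\omega_1\omega_2$ form a path, and $\max_j|\eta_j|\le2$ both before and after the instruction of $\omega_0$. Let $\mathcal K$ be the union of the trajectory arcs from $\Sigma'$ to the next return. Both sets are compact. An infinite $2$-bounded run gives a solution in $\mathcal K$, which proves (a).

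Let $\Sigma''$ be the closed set of points of $\Sigma$ at which $\omega_0\omega_1$ is not a path or $\max_j|\eta_j|\ge3$. It is disjoint from $\mathcal K$. Choose a bounded open neighborhood $\mathcal O$ of $\mathcal K$ so small that $\overline{\mathcal O}$ misses $\Sigma''$, that $M>0$ on $\overline{\mathcal O}$, and that $\overline{\mathcal O}$ lies over the isolating neighborhood of $H$.

Suppose that a solution stays in $\mathcal O$ for $t\ge0$. Its limit set contains an entire solution in $\overline{\mathcal O}$. The $q$-component of that solution is a reparametrized entire orbit of $B$, so it lies in $H$. The successive returns to $\Sigma$ avoid $\Sigma''$, and therefore form an infinite $3$-bounded run. Hence $p\in F$. Proposition 7 is proved.

## 6. Proof of Theorem 2

Put $I_j=(\frac34\,2^{-j},\frac54\,2^{-j})$ for $j\ge1$. These intervals are pairwise disjoint. We first treat two effective cases, without the bound on the degree.

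*Case 1.* $E$ is effectively open. Put $F=(Q\setminus E)\times\{1/2\}$.

*Case 2.* $E=Q\cap\bigcap_{j\ge1}U_j$ is an effective $G_\delta$ set. Put
$$F=(Q\times\{0\})\cup\bigcup_{j\ge1}\big((Q\setminus U_j)\times\{2^{-j}\}\big).$$
This set is obtained from $Q\times\{0,2^{-1},2^{-2},\dots\}$ by removing the sets $U_j\times I_j$.

In both cases $F$ is effectively closed. Apply Proposition 7 with the $k+1$ parameters $p=(\lambda,\sigma)$ and with $m=n-2$.

*Step 1: passing to the sphere.* Write $x=(y,s)\in R^{m+1}\times R$ and $y=(y_0,\bar y)\in R\times R^m$. Put $\sigma=s^2/|x|^2$ and $\xi=\bar y/y_0$. For a positive integer $\ell\ge\deg Y$, the expressions
$$\widetilde Y=|x|^{2\ell}y_0^{2\ell+1}\big(0,Y(\lambda,\sigma,\xi)\big),\qquad Z=\big(|y|^2\widetilde Y-\langle\widetilde Y,y\rangle y,\ 0\big)$$
are polynomials in $(\lambda,x)$ with rational coefficients. The field $Z$ is homogeneous in $x$ of degree $4\ell+3$, and its flow preserves $|y|$ and $s$. On the unit sphere $\mathbb S$, where $y_0\ne0$, it induces
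$$\xi'=|y|^2y_0^{2\ell}\,Y(\lambda,\sigma,\xi). \tag{16}$$

In $Q\times\mathbb S$ define
$$\widehat{\mathcal K}=\{y_0\ne0,\ (\lambda,\sigma,\xi)\in\mathcal K\},\qquad\widehat{\mathcal O}=\{y_0\ne0,\ \sigma<3/4,\ (\lambda,\sigma,\xi)\in\mathcal O\}.$$
Since $\sigma\le1/2$ on $\mathcal K$, the first set is compact and is contained in the second, which is open. Both are symmetric under $x\mapsto-x$. On $\widehat{\mathcal O}$ the scalar factor in (16) lies between two positive constants. Consequently:

(Z) If $(\lambda,\sigma)\in F$, some forward orbit of $Z$ with these values of $\lambda$ and $\sigma$ stays in $\widehat{\mathcal K}$. If $(\lambda,\sigma)\notin F$, no such orbit stays in $\widehat{\mathcal O}$.

Take a continuous function on $Q\times\mathbb S$, even in $x$, with values in $[-3/8,3/8]$, equal to $3/8$ on $\widehat{\mathcal K}$ and to $-3/8$ outside $\widehat{\mathcal O}$. Approximate it by a polynomial with rational coefficients, take the even part, and homogenize with powers of $|x|^2$. We obtain a polynomial $G(\lambda,x)$, homogeneous in $x$ of an even degree $L>2\ell$, such that on $Q\times\mathbb S$
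$$|G|<\tfrac12,\qquad G>0\ \text{ on }\widehat{\mathcal K},\qquad G<-\tfrac14\ \text{ outside }\widehat{\mathcal O}. \tag{17}$$
Multiply $Z$ by a power of $|x|^2$ so that its degree becomes $2L+1$. Choose a rational $\epsilon>0$ with $\epsilon|\langle\nabla_xG,Z\rangle|\le1/128$ on $Q\times\mathbb S$.

*Step 2: the radial motion.* Put $\rho=|x|^L$ and define
$$X=\epsilon Z+\big[G-(\rho-1)^2\big]x\quad\text{in Case 1},$$
$$X=|x|^4\Big(\epsilon Z+\big[\sigma G-(\rho-\sigma)^2\big]x\Big)\quad\text{in Case 2}.$$
Both fields are polynomials with rational coefficients, and both vanish at $x=0$. We claim the following.

(X1) $\langle X,x\rangle<0$ for $|x|\ge2$, and $\langle X,x\rangle\le-|x|^2$ for all large $|x|$, uniformly in $\lambda\in Q$.

(X2) If $\lambda\in E$, zero is the only bounded solution of $x'=X(\lambda,x)$ on $R$.

(X3) If $\lambda\notin E$, some solution satisfies $c\le|x(t)|\le2$ for all $t\ge0$, where $c>0$. In Case 1 one can take $c=1$.

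Put $\kappa=1$ in Case 1 and $\kappa=\sigma$ in Case 2. Both $\sigma$ and $\kappa$ are constant along nonzero solutions. By the choice of $F$,
$$\lambda\notin E\iff(\lambda,\sigma)\in F\ \text{ for some }\sigma\text{ with }\kappa>0. \tag{18}$$

Let $\theta=x/|x|$. Introduce a new time by $d\tau=\rho^2dt$ in Case 1 and $d\tau=|x|^4\rho^2dt$ in Case 2. If $\kappa=0$, then $d\rho/d\tau=-L\rho$. If $\kappa>0$ and $r=\rho/\kappa$, then
$$\frac{d\theta}{d\tau}=\epsilon Z(\lambda,\theta),\qquad\frac{dr}{d\tau}=L\Big(G(\lambda,\theta)-\frac{(r-1)^2}{r}\Big). \tag{19}$$
By (17), $dr/d\tau<0$ whenever $r\le1/2$ or $r\ge2$. This gives the first part of (X1). The second part follows from $\kappa G-(\rho-\kappa)^2\le\rho/2-(\rho-1)^2$ for $\rho\ge1$.

If $\lambda\notin E$, use (18) and (Z) to choose an orbit of $\theta$ in $\widehat{\mathcal K}$ with $\kappa>0$. Start at $r=1$. Since $G>0$ along this orbit, $r$ stays in $[1,2]$. This proves (X3).

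To prove (X2), suppose that there is a nonzero bounded solution on $R$. Along it, $\rho$ decreases whenever it is sufficiently small. So the solution stays away from $0$ as $t\to-\infty$. Its limit set $\Lambda$ at $-\infty$ is therefore a nonempty compact invariant set which omits $0$, and $\sigma$ is constant on $\Lambda$.

The derivative of $\rho$ vanishes at the points where $\rho$ is largest or smallest on $\Lambda$. Hence $\kappa>0$, and $1/2<r<2$ on $\Lambda$.

Suppose that $(\lambda,\theta)\notin\widehat{\mathcal O}$ at some point of $\Lambda$. By (17) and the choice of $\epsilon$, we have $G(\lambda,\theta)<-1/8$ during the next $16$ units of $\tau$. By (19), $r$ falls by more than $2$, which is impossible. So the orbit of $\theta$ stays in $\widehat{\mathcal O}$. Now (Z) and (18) give $\lambda\notin E$, which proves (X2).

Note that (X1)–(X3) also show that the origin is globally asymptotically stable exactly when $\lambda\in E$. Indeed, the global attractor of this dissipative system is the union of its bounded entire orbits.

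*Step 3: the integrand.* Choose an integer $j\ge1$ and $C_1>0$ such that $N(x)=(1+|x|^2)^j$ satisfies $|X|\le C_1N$ on $Q\times R^n$. Define
$$f_\lambda(x,u)=|u-N(x)^2X(\lambda,x)|^2-2N(x)\langle x,u\rangle. \tag{20}$$
This is a polynomial of the form (2) with rational coefficients. In Case 1 we have $X=-x+O(|x|^3)$, so it is nondegenerate.

To verify (3), put $w=u-N^2X$. For large $|x|$, (X1) gives
$$f_\lambda=|w|^2-2N\langle x,w\rangle-2N^3\langle x,X\rangle\ge\tfrac12|w|^2+N^3|x|^2\ge|x|\,(|w|+N^3).$$
Also $1+|u|\le|w|+(1+C_1)N^3$. Thus $f_\lambda/(1+|u|)\ge|x|/(1+C_1)$ for large $|x|$. For bounded $x$, this ratio tends to infinity with $|u|$. So (3) holds.

The last term of (20) is the time derivative of $-(1+|x|^2)^{j+1}/(j+1)$. Hence $f_\lambda$ has the same minimal curves as $|u-N^2X|^2$. In particular, all solutions of
$$x'=N(x)^2X(\lambda,x) \tag{21}$$
are minimal. Since (21) is a time change of $x'=X$, properties (X2) and (X3) hold for it too.

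Good functions exist and are bounded, so $\mu(f_\lambda)\ge0$. The zero curve then shows that $\mu(f_\lambda)=0$. Every bounded solution of (21) on $[0,\infty)$ is therefore good.

If $\lambda\notin E$, the zero curve and the solution in (X3) are good functions with disjoint limit sets. Thus (ATP) fails, and Proposition 2 gives (b).

Let $\lambda\in E$, and let $v$ be a bounded minimal curve on $R$. Compare it on $[-T,T]$ with the curve which moves linearly to $0$ in unit time, rests, and moves linearly to $v(T)$ in unit time. This gives
$$\int_{-\infty}^{\infty}|v'-N(v)^2X(\lambda,v)|^2\,dt<\infty.$$
By Proposition 3, any sequence of translates $v(t_i+\cdot)$ with $|t_i|\to\infty$ has a locally uniformly convergent subsequence. Its limit is a bounded solution of (21), so it is zero by (X2). Thus $v(t)\to0$ as $|t|\to\infty$.

The cost of the comparison curve now tends to zero, so the integral above vanishes. By (X2), $v=0$. Propositions 5 and 2 give (a).

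*Step 4: arbitrary sets and the bound on the degree.* List all rational open boxes in $R^k$ as $B_1,B_2,\dots$, and fix a computable bijection $(j,i)\mapsto[j,i]$ from pairs of positive integers to positive integers. For each $h$ compute a finite union $J_h$ of rational open intervals whose trace on the middle-third Cantor set consists of the points with $h$th ternary digit $2$. Here expansions use the digits $0$ and $2$. Put
$$\mathcal U_j=\bigcup_iB_i\times J_{[j,i]}.$$
Every sequence of open subsets of $R^k$ is the sequence of sections of the sets $\mathcal U_j$ at one point $c$ of the Cantor set.

Similarly, let $W_{e,j}$ be the union of the boxes listed by machine $e$ on input $j$, and put $\mathcal V_j=\bigcup_eW_{e,j}\times I_e$. Every sequence of open sets listed by one algorithm is the sequence of sections of the sets $\mathcal V_j$ at a rational point $c=2^{-e}$.

Apply Steps 1–3, with $k+1$ in place of $k$, to the traces on $[0,1]^{k+1}$ of the four sets
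$$\mathcal U_1,\qquad\mathcal V_1,\qquad\bigcap_j\mathcal U_j,\qquad\bigcap_j\mathcal V_j.$$
Use Case 1 for the first two and Case 2 for the last two. Every family required by the theorem is obtained from one of these four by fixing the last parameter. This also bounds the degree. Theorem 2 is proved.

## 7. Proofs of Theorems 3 and 4

Take $k=1$ and $n=17$. For a family constructed in Steps 1–3 of Section 6, put
$$M(\lambda,t)=\max\{|x(t)|:\ x\text{ solves (21)},\ |x(0)|\le2\},\qquad t\ge0.$$
By (X1), these solutions stay in the ball of radius $2$. Hence $M$ is continuous and computable. Recall also that these solutions are minimal.

*Proof of Theorem 3.* (i) Apply Case 2 to
$$E=[0,1]\cap\bigcap_j\ \bigcup\{I_e:\text{machine }e\text{ halts on input }j\}.$$
Then $2^{-e}\in E$ exactly when machine $e$ halts on every input. This is a $\Pi^0_2$-complete condition on $e$ (Rogers, 1967). Membership of a rational number in an effective $G_\delta$ set is itself a $\Pi^0_2$ condition, so (i) follows.

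(ii) Apply Case 1 to the union of those $I_e$ for which machine $e$ halts on the empty input. Only the assertion about $C$ remains to be proved. Suppose that a total computable function $C(e)$ were a bound. Compute an integer $t\ge1$ with $2C(e)\exp(-t/12)\le1/2$.

If machine $e$ halts, then (4) with $T=2t$ gives $M(2^{-e},t)\le1/2$. If it does not halt, then (X3) gives $M(2^{-e},t)\ge1$. Computing this number to within $1/8$ would decide the halting problem. Theorem 3 is proved.

*Proof of Theorem 4.* Take a family from Case 2. For each positive integer $C$ define the closed set
$$E_C=\{\lambda\in[0,1]:M(\lambda,t)\le2C\varphi(t)\ \text{ for }t=1,2,\dots\}.$$
By (X3), $E_C\subset E$. If every $f_\lambda$ with $\lambda\in E$ satisfied (5) with some constant, then taking $T=2t$ would give
$$E=\bigcup_{C\ge1}E_C. \tag{22}$$

Let $E$ be the set of irrational numbers in $[0,1]$. It is an effective $G_\delta$ set, and by Baire's theorem it is not a countable union of closed sets. So (22) fails, and some $f_\lambda$ with $\lambda\in E$ is the required integrand.

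If $\varphi$ is computable, use the family of Theorem 3(i). Suppose that (5) held, with some constant, for each parameter $2^{-e}\in E$. Then machine $e$ would halt on every input if and only if
$$\exists C\ \forall t:\quad M(2^{-e},t)\le2C\varphi(t),$$
where $C$ and $t$ are positive integers. This is a $\Sigma^0_2$ condition, which contradicts $\Pi^0_2$-completeness. So some parameter $2^{-e}\in E$ gives the required integrand, with rational coefficients.

Neither of the two families depends on $\varphi$, so the degree is bounded independently of $\varphi$. Theorem 4 is proved.

## References

ARNOLD, V.I. (1970) Algebraic unsolvability of the problem of Lyapunov stability and the problem of topological classification of singular points of an analytic system of differential equations. *Funct. Anal. Appl.* **4**, 173–180.

BENNETT, C.H. (1973) Logical reversibility of computation. *IBM J. Res. Develop.* **17**, 525–532.

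BLONDEL, V.D., BOURNEZ, O., KOIRAN, P., PAPADIMITRIOU, C.H. and TSITSIKLIS, J.N. (2001) Deciding stability and mortality of piecewise affine dynamical systems. *Theoret. Comput. Sci.* **255**, 687–696.

FAULWASSER, T., KORDA, M., JONES, C.N. and BONVIN, D. (2017) On turnpike and dissipativity properties of continuous-time optimal control problems. *Automatica* **81**, 297–304.

GRÜNE, L. and MÜLLER, M.A. (2016) On the relation between strict dissipativity and turnpike properties. *Systems Control Lett.* **90**, 45–53.

HOOPER, P.K. (1966) The undecidability of the Turing machine immortality problem. *J. Symbolic Logic* **31**, 219–234.

KARI, J. and OLLINGER, N. (2008) Periodicity and immortality in reversible computing. *MFCS 2008*, Lecture Notes in Comput. Sci. **5162**, 419–430.

KATOK, A. and HASSELBLATT, B. (1995) *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.

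KORDA, M. (2026) Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058.

MAÑÉ, R. (1992) On the minimizing measures of Lagrangian dynamical systems. *Nonlinearity* **5**, 623–638.

MOORE, C. (1990) Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.* **64**, 2354–2357.

ROGERS, H. (1967) *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

SHEVCHENKO, I.O., LIU, J. and LIU, X. (2026) Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434.

SMALE, S. (1967) Differentiable dynamical systems. *Bull. Amer. Math. Soc.* **73**, 747–817.

TRÉLAT, E. and ZUAZUA, E. (2015) The turnpike property in finite-dimensional nonlinear optimal control. *J. Differential Equations* **258**, 81–114.

TRÉLAT, E. and ZUAZUA, E. (2025) Turnpike in optimal control and beyond: a survey. arXiv:2503.20342.

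WEIHRAUCH, K. (2000) *Computable Analysis: An Introduction*. Springer.

ZASLAVSKI, A.J. (1996) Dynamic properties of optimal solutions of variational problems. *Nonlinear Anal.* **27**, 895–932.

ZASLAVSKI, A.J. (2008) Turnpike properties of approximate solutions of autonomous variational problems. *Control and Cybernetics* **37**, 491–512.
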